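\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\anc}{anc}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}

\title{Near-Optimal Maximum Likelihood for Latent Variable\\ Gaussian Graphical Models of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider maximum likelihood estimation of a Gaussian graphical model with a given graph, unknown edge weights, and $r$ latent variables. The problem is non-convex, and the usual guarantees require data from a well-conditioned, identifiable model. We give a polynomial-time algorithm that accepts any positive definite covariance matrix, any decomposable graph, and any $r$. On a graph of treewidth $w$, it uses $\widetilde O(rw^2/\varepsilon)$ latent variables. Its Kullback--Leibler error is at most $1+\varepsilon$ times that of the best model with $r$ latent variables, plus $\widetilde O(rw/\varepsilon)$. The condition number enters only through a double logarithm. We also prove two lower bounds under standard complexity hypotheses. No comparable guarantee is possible on planar graphs of bounded degree, and an inflation of $r$ by nearly $1/\varepsilon$ is necessary even without edges.
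\end{abstract}

\section{Introduction}

\subsection{Setup}

A \emph{Gaussian graphical model} describes $p$ variables by a precision matrix whose support is a graph $G$. Real measurements often share a few unobserved causes as well, such as batch effects or market-wide shocks. If $r$ such variables are integrated out, the observed precision matrix becomes $S-L$, where $S$ is supported on $G$ and $L$ is positive semidefinite (psd) of rank at most $r$~\cite{CPW}.

Let $C\succ0$ be a sample or population covariance matrix. Let $\cS_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$. For $n\times n$ matrices $A,B\succ0$, put
\[
K(A,B)=\tr(B^{-1}A)-\log\det(B^{-1}A)-n ,
\]
which is twice the Kullback--Leibler divergence of $\mathcal N(0,A)$ from $\mathcal N(0,B)$. Maximizing the likelihood is equivalent to solving
\begin{equation}\label{eq:ml}
\begin{aligned}
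\OPT_r=\inf_{S,L}\quad &K\big(C,(S-L)^{-1}\big)\\
\text{s.t.}\quad &S\in\cS_G,\quad S\succ L\succeq0,\quad \rank(L)\le r .
\end{aligned}
\end{equation}

The classical family of graphs for this purpose is the \emph{decomposable}, or chordal, family, on which \eqref{eq:ml} has a closed form when $r=0$. With no edges, \eqref{eq:ml} is factor analysis, and disjoint cliques give multi-view factor analysis. Banded graphs give time-varying autoregressions with common factors. Trees give the latent feedback vertex set models of~\cite{LW}.

For $r>0$ the closed form is lost, and one usually runs a local method. Exact solution is NP-hard already for factor analysis~\cite{TVX}. This leaves a basic question: \emph{on which graphs can a polynomial-time algorithm compete with the global maximum of the likelihood, for arbitrary data and arbitrary $r$?}

\subsection{Our contributions}

We show that small treewidth suffices for a decomposable graph, while bounded degree and planarity do not suffice for a general one. For chordal $G$ of treewidth $w\ge1$, our algorithm returns $S\in\cS_G$ and $S\succ L\succeq0$ with
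\begin{equation}\label{eq:informal}
\rank(L)=\widetilde O(rw^2/\varepsilon),\qquad
K\big(C,(S-L)^{-1}\big)\le(1+\varepsilon)\OPT_r+\widetilde O(rw/\varepsilon).
\end{equation}
Here $\widetilde O$ hides powers of $\log p$ and one factor $\log\log\mathrm{cond}(C)$. For comparison, the loss from ignoring even one latent variable can exceed any function of $p$. The result has the following features.

\textbf{Arbitrary data.} The matrix $C$ need not be close to any model. We assume no incoherence, identifiability or eigenvalue bound. The competing models may have conditional variances tending to zero.

\textbf{Polynomial time at every rank.} The exponent of the running time does not depend on $r$, $w$ or $\varepsilon$. The output is a latent variable model on the given graph.

\textbf{Lower bounds.} On planar graphs of bounded degree, polylogarithmic inflation of $r$ cannot achieve even polynomial error, unless NP has randomized quasi-polynomial algorithms. Under the Small Set Expansion Hypothesis, the inflation cannot be $\varepsilon^{-1+c}$ for any $c>0$, even on the empty graph.

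We take the graph as given and do not learn it. A non-chordal graph can be replaced by a triangulation, in which case the output may use the added edges. We do not claim that the logarithms, the power of $w$, or the additive term in \eqref{eq:informal} are optimal. Table~\ref{tab} compares the guarantees.

\begin{table}[t]
\caption{Guarantees for Gaussian models with latent variables. The first three methods also estimate the graph.}\label{tab}
\centering\small
\begin{tabular}{llll}
\toprule
Method & Graph & Assumptions & Guarantee\\
\midrule
Convex relaxation~\cite{CPW} & sparse & correct model, identifiability & consistency\\
Gradient descent~\cite{XMG} & sparse & correct model, bounded spectrum & estimation error\\
Latent Chow--Liu~\cite{LW} & tree & none & monotone descent\\
Difference of convex~\cite{KM} & empty & variance floor & stationary point\\
Enumeration~\cite{TVX} & empty & exact fit, $r=O(1)$ & exact solution\\
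\textbf{This paper} & chordal & none & \eqref{eq:informal}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Techniques}

We regard a latent variable as a linear measurement of $X\sim\mathcal N(0,C)$. The task is then to choose few measurements given which $X$ is nearly Markov on $G$. Adding the best single measurement need not help. If the variables lie near an $r$-dimensional subspace, almost all the benefit may come from the last of $r$ measurements.

Our algorithm works in rounds, each of which roughly halves the gap to the optimum. It combines three moves. First, it conditions on a random sample of coordinates, an operation we call \emph{pinning}. This removes strong latent effects that are shared by many cliques. Second, it measures leading eigenvectors of a residual matrix, which removes weak effects. Third, it pins a set found by submodular minimization. This removes effects that are arbitrarily strong but confined to a few coordinates.

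The main obstacle comes from the edges. The error of a decomposable model is a sum of one term per vertex, and it is natural to sample in proportion to these terms. However, pinning one vertex of an ill-conditioned path can change every term along the path. We therefore fix a nested dissection of $G$, of height $h=O(w\log p)$, and pin only sets that are closed under taking ancestors. Every such set leads to a decomposition of the error drawn from one list of at most $ph$ regressions. We construct sampling weights for the whole list at once. A random two-coloring shows that the weights are valid outside $O(rh)$ exceptional subtrees. The error attributable to the roots of these subtrees is a supermodular function, so the third move controls it.

\section{Relation to Prior Work}

The sparse plus low-rank model and its convex relaxation are due to Chandrasekaran, Parrilo and Willsky~\cite{CPW}. Xu, Ma and Gu~\cite{XMG} analyze a faster non-convex estimator. These works recover the parameters of a true model, and need assumptions that separate $S$ from $L$. Liu and Willsky~\cite{LW} maximize the likelihood over trees with latent nodes by an alternating method, without a global guarantee. We know of no published approximation guarantee for \eqref{eq:ml} that holds for arbitrary $C$ and $r$, even when $G$ is a path.

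For factor analysis, Khamaru and Mazumder~\cite{KM} prove convergence to stationary points, and note how little is known about the computational properties of the problem. Tun\c{c}el, Vavasis and Xu~\cite{TVX} show that exact diagonal plus low-rank decomposition takes polynomial time for fixed rank and is NP-hard in general. Relaxing the rank is common for least squares objectives. For example, Musco, Musco and Woodruff~\cite{MMW} obtain additive error $\varepsilon\|C\|_F^2$ for masked low-rank approximation. Such bounds do not control the likelihood of an ill-conditioned matrix.

Several of our tools have a history elsewhere. Viewing factor analysis as making conditional correlations small goes back to Howe~\cite{Howe}. Pinning random coordinates to reduce correlation appears in~\cite{Mon,RT}. Sampling in proportion to the current error, over several rounds, follows~\cite{DRVW}. Our leave-one-out count is modeled on the argument of~\cite{CLM} for leverage scores. Dense subgraphs were connected to subspace recovery with outliers in~\cite{HM,BK}, and our second lower bound adapts that connection.

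\section{Preliminaries}

Let $V=\{1,\dots,p\}$ with $p\ge2$. We write $M_A$ for a principal submatrix and $\log_+x=\max(\log x,0)$. Empty determinants equal one. The symbols $\Var_M$ and $\Cov_M$ refer to $X\sim\mathcal N(0,M)$.

With $\phi(\lambda)=\lambda-1-\log\lambda$, the quantity $K(A,B)$ is the sum of $\phi$ over the eigenvalues of $B^{-1}A$. Hence $K(A,B)=K(B^{-1},A^{-1})$, and
\begin{equation}\label{eq:sandwich}
K(A,B)\le K_0\quad\Longrightarrow\quad e^{-K_0-1}B\preceq A\preceq(2K_0+2)B .
\end{equation}
By data processing, $K$ does not increase if we pass to a principal submatrix or add the same psd matrix to both arguments.

\begin{definition}[States]
Let $X\sim\mathcal N(0,C)$. A \emph{measurement} is a variable $u^TX+\zeta$, where $\zeta$ is an independent standard Gaussian. A \emph{state} consists of a set $P\subseteq V$ of \emph{pinned} vertices and a list $Y$ of measurements. Its \emph{size} is $|P|+|Y|$, and its covariance is $M=\Cov(X\mid X_P,Y)$. This matrix vanishes on the rows in $P$ and is positive definite on $R=V\setminus P$. The \emph{cost} of the state on $G$ is
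\[
T_G(M)=\min\{K(M_R,S^{-1}):S\in\cS_{G[R]},\ S\succ0\}.
\]
\end{definition}

Gaussian conditional covariances do not depend on the observed values, so a state is a purely algebraic object. We abbreviate $T_G$ to $T$.

\begin{lemma}\label{lem:states}
The following hold for every graph $G$.
\begin{enumerate}
\item[(a)] A state of size $m$ satisfies $\OPT_m\le T_G(M)$. From the minimizer defining $T_G(M)$, one can compute a feasible $(S,L)$ with $\rank(L)\le m$ and objective at most $T_G(M)+1$.
\item[(b)] There is a list $Z$ of $r$ measurements with $T_G(\Cov(X\mid Z))\le\OPT_r+1$.
\item[(c)] Pinning more vertices does not increase $T_G$.
\end{enumerate}
\end{lemma}

Now let $G$ be chordal. Fix an order in which the earlier neighbors $\pa(k)$ of each vertex $k$ form a clique. Induced subgraphs inherit such an order. The classical formula for decomposable models~\cite{Lau} is
\begin{equation}\label{eq:chordal}
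T_G(M)=\sum_{k\in R}\log v_k-\log\det M_R,\qquad\text{attained at}\quad S=\sum_{k\in R}b_kb_k^T/v_k ,
\end{equation}
where $b_k^TX$ is the residual of regressing $X_k$ on $X_{\pa(k)\cap R}$ under $M$, and $v_k$ is its variance.

\begin{definition}[Elimination forest]
An \emph{elimination forest} is a rooted forest on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. It has \emph{height} $h$ if the depths are $0,\dots,h-1$. Write $V_i$ for the subtree rooted at $i$, and $\anc(i)$ for the strict ancestors of $i$. A set is \emph{closed} if it contains the ancestors of its members. For closed $B$, let $\partial B=\{i\notin B:\anc(i)\subseteq B\}$. The subtrees $V_i$, $i\in\partial B$, partition $V\setminus B$.
\end{definition}

A chordal graph has an efficiently computable clique whose removal leaves components with at most half of the vertices~\cite{GRE}. Arranging this clique as a path and recursing gives an elimination forest with $h\le(w+1)(1+\log_2p)$. We fix a forest, and the algorithm keeps $P$ closed throughout.

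\begin{definition}[Slots]
A \emph{slot} is a pair $\sigma=(i,k)$ with $i\notin P$ and $k\in V_i$. Put $F_\sigma=\{k\}\cup\pa(k)\cup\anc(i)$ and
\[
v_\sigma(M)=\min\{a^TMa:\operatorname{supp}a\subseteq F_\sigma,\ a_k=1\},\qquad
E_i(M)=\sum_{k\in V_i}\log v_{(i,k)}(M).
\]
\end{definition}

Thus $v_\sigma(M)$ is the variance of $X_k$ given the rest of $F_\sigma$, and it is monotone in $M$. A clique lies on one root-to-leaf path, so the closure of $F_\sigma$ has at most $h$ vertices. Also $F_{(i,k)}\subseteq V_i\cup\anc(i)$.

\section{Algorithms and Analysis}

We first define the three quantities that guide the algorithm. All proofs appear in the appendix.

\textbf{Pinning gains.} For closed $B\supseteq P$, let $M|B=\Cov_M(X_{V\setminus B}\mid X_B)$ and
\[
g_M(B)=\sum_{j\in B\setminus P}\Big(E_j(M)-\sum_{j'\text{ child of }j}E_{j'}(M)\Big)-\log\det M_{B\setminus P}.
\]
This function is supermodular in $B$, because the logarithm of a principal minor is submodular.

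\begin{lemma}\label{lem:gain}
For every closed $B\supseteq P$, we have $g_M(B)\ge0$ and
\begin{equation}\label{eq:decomp}
T(M)=g_M(B)+\sum_{i\in\partial B}E_i(M)-\log\det(M|B).
\end{equation}
Pinning $B$ decreases $T$ by at least $g_M(B)$.
\end{lemma}

\textbf{Residual matrix.} For $0\le\ell<h$, obtain $G_\ell$ from $G$ by joining each vertex of depth less than $\ell$ to all its descendants. List the vertices of depth less than $\ell$ by depth, and then the others in the order of $G$. A vertex $k$ in the first group has earlier neighbors $\anc(k)$. If $k\in V_i$ and $i$ has depth $\ell$, its earlier neighbors are $\pa(k)\cup\anc(i)$. These sets are cliques, so \eqref{eq:chordal} applies to $G_\ell$. Let $Q(M)$ be the sum of the $h$ resulting minimizers, and let
\[
\Psi(M)=\sum_{\ell<h}T_{G_\ell}(M).
\]
Since $G\subseteq G_\ell$, we have $0\le\Psi(M)\le hT(M)$. If $b_\sigma$ is the vector supported on $R$ that attains $v_\sigma(M)$, then
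\begin{equation}\label{eq:Q}
Q(M)\succeq\sum_\sigma b_\sigma b_\sigma^T/v_\sigma(M).
\end{equation}

\textbf{Sampling weights.} Color each unpinned vertex with an independent fair bit. A \emph{class} consists of the unpinned vertices of one depth and one color. For a class $I$, put $W_I=\bigcup_{i\in I}V_i$. For a slot $\sigma=(i,k)$ with $i\in I$, define
\begin{equation}\label{eq:weights}
d_\sigma=\Var_M\big(X_k\,\big|\,X_{V\setminus W_I},\ \{X_j:j\in W_I\text{ precedes }k\}\big),\qquad
c_\sigma=\log\frac{v_\sigma(M)}{d_\sigma}.
\end{equation}
The conditioning includes $F_\sigma\setminus\{k\}$, so $c_\sigma\ge0$.

\begin{algorithm}[t]
\caption{\textsc{Round}}\label{alg:round}
\KwIn{A state with covariance $M$, and a threshold $\tau\ge3h$.}
Draw the colors and compute the weights \eqref{eq:weights}\;
Sample each slot independently with probability $\min(1,c_\sigma/\tau)$\;
Abort if more than $12hT(M)/\tau$ slots were sampled\;
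Pin the closure of $F_\sigma$ for every sampled $\sigma$\;
\While{one of the following moves applies to the current state}{
(i) if a closed $B\supseteq P$ has $g_M(B)>(\tau/h^2)\,|B\setminus P|$, pin $B$\;
(ii) if $M_R^{1/2}Q(M)M_R^{1/2}$ has a unit eigenvector $z$ with eigenvalue above $\tau$, add the measurement $z^TM_R^{-1/2}X_R+\zeta$\;
}
\end{algorithm}

Algorithm~\ref{alg:round} describes one round. The next theorem says that it moves the cost halfway toward that of any competitor with $r$ further measurements.

\begin{theorem}[Progress in one round]\label{thm:round}
Let the input state have covariance $M$. Fix any $r\ge1$ additional measurements $Z$, and let $M^*$ be the covariance after adding them. A call to \textup{\textsc{Round}} that does not abort adds at most $4hT(M)/\tau$ measurements, and increases the size by at most $18h^2T(M)/\tau$. With probability at least $1/2$, it does not abort and its output $M'$ satisfies
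\begin{equation}\label{eq:round}
T(M')\le\frac{T(M)+T(M^*)}2+122\,r\tau+rh\log(4ep)+\frac{4hT(M)}\tau .
\end{equation}
\end{theorem}

Algorithm~\ref{alg:main} repeats this step, using high accuracy only in the last few rounds.

\begin{algorithm}[t]
\caption{\textsc{Pin-and-Measure}}\label{alg:main}
\KwIn{$C$, a chordal graph with an elimination forest, and $r,\varepsilon,\delta$.}
\textbf{Initialization:} the empty state, and $n=\lceil2\log(2+\OPT_0)\rceil$\;
\For{$t=1,\dots,n$}{
$\theta_t\leftarrow\min\{1,\varepsilon(3/2)^{n-t}\}/1220$ and $\tau\leftarrow\max\{\theta_tT(M)/r,\ 3h\}$\;
Run $\lceil\log_2(n/\delta)\rceil$ independent copies of \textsc{Round} from the current state\;
Move to the output of least cost, unless all copies aborted\;
}
\KwOut{The pair $(S,L)$ given by Lemma~\ref{lem:states}(a).}
\end{algorithm}

\begin{theorem}[Approximate maximum likelihood]\label{thm:main}
Let $G$ be chordal with an elimination forest of height $h$. Let $C\succ0$, $1\le r\le p$ and $\varepsilon,\delta\in(0,1)$. Algorithm~\ref{alg:main} returns $S\in\cS_G$ and $S\succ L\succeq0$ with
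\[
\rank(L)=O\Big(rh^2\big(\varepsilon^{-1}+\log(2+\OPT_0)\big)\Big).
\]
With probability at least $1-\delta$,
\[
K\big(C,(S-L)^{-1}\big)\le(1+\varepsilon)\OPT_r+O\Big(rh\big(\varepsilon^{-1}+\log(p+\OPT_0)\big)\Big).
\]
The implied constants are absolute.
\end{theorem}

By \eqref{eq:chordal}, $\OPT_0=T(C)\le p\log\mathrm{cond}(C)$. Together with the bound on $h$, this gives \eqref{eq:informal}.

\textbf{Time complexity.} We count operations on real numbers, with logarithms and symmetric eigendecompositions as primitives. The closed supersets of $P$ are closed under union and intersection. Move (i) is therefore submodular minimization over a ring family, which takes strongly polynomial time~\cite{Sch}. A round has at most $p$ moves of type (i) and $O(rh/\varepsilon)$ of type (ii), and there are at most $ph$ slots. The total is polynomial in $p$, $1/\varepsilon$, $\log(2+\OPT_0)$ and $\log(1/\delta)$.

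\medskip
We turn to lower bounds. Here inputs and outputs are rational, and algorithms may be randomized. The first result shows that Theorem~\ref{thm:main} does not extend to general sparse graphs.

\begin{theorem}[Planar graphs are hard]\label{thm:planar}
There is a constant $D$ with the following property. Suppose that for some constant $a\ge1$, a polynomial-time algorithm returns, for every planar $G$ of maximum degree at most $D$ and all $C$ and $r$, matrices $S\in\cS_G$ and $S\succ L\succeq0$ with
\[
\rank(L)\le r\log^ap,\qquad K\big(C,(S-L)^{-1}\big)\le p^a(1+\OPT_r).
\]
Then NP has randomized quasi-polynomial time algorithms.
\end{theorem}

The second result shows that extra latent variables are needed on every class containing the empty graphs.

\begin{theorem}[The rank must grow]\label{thm:sse}
Assume the Small Set Expansion Hypothesis~\cite{RS} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $c\in(0,1)$ and $a\ge1$, there are arbitrarily small constants $\varepsilon>0$ for which no polynomial-time algorithm guarantees, on the empty graph,
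\[
\rank(L)\le r\varepsilon^{c-1},\qquad K\big(C,(S-L)^{-1}\big)\le(1+\varepsilon)\OPT_r+p^a .
\]
\end{theorem}

\section{Appendix}

We prove the two basic lemmas first, then the guarantees for the algorithm, and finally the lower bounds.

\begin{proof}[Proof of Lemma~\ref{lem:states}]
(a) Let $S_0$ attain $T_G(M)$. The matrix $N=C-M$ is psd of rank at most $m$. For $\theta\ge0$, put $\Sigma_\theta=(S_0^{-1}\oplus\theta I_P)+N$. Since $N_P=C_P\succ0$, we have $\Sigma_0\succ0$. Pad a vector on $R$ with zeros and add independent $\mathcal N(0,N)$ noise. This maps covariance $M_R$ to $C$, and $S_0^{-1}$ to $\Sigma_0$. Hence $K(C,\Sigma_0)\le T_G(M)$. Moreover,
\[
K(C,\Sigma_\theta)-K(C,\Sigma_0)\le\log\det\Sigma_\theta-\log\det\Sigma_0\le\theta\tr\Sigma_0^{-1}.
\]
For $\theta>0$, take $S=S_0\oplus\theta^{-1}I_P\in\cS_G$ and $L=S-(S^{-1}+N)^{-1}$. By the Woodbury identity, $L$ is psd of rank at most $m$. Letting $\theta\to0$ proves the first claim, and $\theta=1/\tr\Sigma_0^{-1}$ proves the second.

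(b) Take a feasible $(S,L)$ with objective at most $\OPT_r+1$. Write $L=\sum_{j\le r}u_ju_j^T$ and measure along the $u_j$. The resulting covariance is $M^*=(C^{-1}+L)^{-1}$, and
\[
K(M^*,S^{-1})=K(S,C^{-1}+L)\le K(S-L,C^{-1})=K\big(C,(S-L)^{-1}\big).
\]

(c) Write $K(M_R,S^{-1})=K(S,M_R^{-1})$. Pinning replaces $M_R^{-1}$ by a principal submatrix. Use the same principal submatrix of $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
For $i\in\partial P$, all ancestors of $i$ are pinned. So \eqref{eq:chordal} reads
\begin{equation}\label{eq:roots}
T(M)=\sum_{i\in\partial P}E_i(M)-\log\det M_R .
\end{equation}
The sum defining $g_M(B)$ telescopes to $\sum_{\partial P}E_i-\sum_{\partial B}E_i$, and $\det M_R=\det M_{B\setminus P}\det(M|B)$. This proves \eqref{eq:decomp}. Pinning $B$ can only decrease $E_i$ for $i\in\partial B$. Applying \eqref{eq:roots} to the new state and comparing with \eqref{eq:decomp} proves the last claim.

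For nonnegativity, fix $j\notin P$ and let $M^{(j)}=\Cov_M(X_{V_j}\mid X_{\anc(j)})$. By \eqref{eq:chordal}, its cost on $G[V_j]$ is $E_j-\log\det M^{(j)}$. After pinning $j$, this cost becomes
\[
\sum_{j'\text{ child of }j}E_{j'}-\log\det M^{(j)}+\log\Var_M(X_j\mid X_{\anc(j)}).
\]
Lemma~\ref{lem:states}(c) gives $E_j-\sum_{j'}E_{j'}\ge\log\Var_M(X_j\mid X_{\anc(j)})$. Sum over $j\in B\setminus P$. By the chain rule in order of depth, the right-hand sides sum to at least $\log\det M_{B\setminus P}$.
\end{proof}

In the next three lemmas, $M$ and $M^*$ are as in Theorem~\ref{thm:round}. Both are positive definite on $R$ and zero on $P$, and $M-M^*$ is psd of rank at most $r$.

Let $(F_j)$ be a finite family of subsets of $V$, and let $\cJ$ be a set of its indices. Call $j$ \emph{uncovered} by $\cJ$ if
\[
\Cov_M\big(X_{F_j}\,\big|\,X_{F_{j'}}:j'\in\cJ\setminus\{j\}\big)\not\preceq4M^*_{F_j}.
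\]

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
At most $2r$ members of $\cJ$ are uncovered by $\cJ$. If each $j$ joins $\cJ$ independently with probability $q_j$, then $\sum_jq_j\Pr[j\text{ is uncovered}]\le2r$.
\end{lemma}

\begin{proof}
Suppose that $m>r$ members are uncovered. For each, choose $a_j$ supported on $F_j\cap R$ such that $a_j^TM^*a_j=1$ and the variance of $a_j^TX$ given the other sets exceeds $4$. Let $\Gamma$ be the covariance under $M$ of these $m$ variables. Each has variance above $4$ given the others, so $\Gamma\succ0$ and $\tr\Gamma^{-1}<m/4$.

On the other hand, $\Gamma$ is a psd matrix of trace $m$ plus a psd matrix of rank at most $r$. By Weyl's inequality, its $m-r$ smallest eigenvalues sum to at most $m$. Cauchy--Schwarz gives $\tr\Gamma^{-1}\ge(m-r)^2/m$. Therefore $m<2r$.

The event that $j$ is uncovered is independent of whether $j\in\cJ$. Taking the expectation of the first claim gives the second.
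\end{proof}

For each slot $\sigma$, let $a_\sigma$ attain $v_\sigma(M^*)$ and put $R_\sigma=a_\sigma^TX/\sqrt{v_\sigma(M^*)}$. Call a vertex $i$ of class $I$ \emph{exceptional} if $\Var_M(R_{(i,k)}\mid X_{V\setminus W_I})>4$ for some $k\in V_i$. Define
\[
x_\sigma=\log\frac{v_\sigma(M)}{v_\sigma(M^*)},\qquad y_\sigma=\log_+\frac{d_\sigma}{v_\sigma(M^*)},\qquad\text{so that}\quad 0\le x_\sigma\le c_\sigma+y_\sigma .
\]

\begin{lemma}[Validity of the weights]\label{lem:weights}
The following hold.
\begin{enumerate}
\item[(a)] $\sum_\sigma c_\sigma\le2hT(M)$.
\item[(b)] The expected number of exceptional vertices is at most $4rh$.
\item[(c)] The sum of $y_{(i,k)}$ over all slots with $i$ not exceptional is at most $2rh\log(4ep)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at most $2h$ classes, and we treat each separately.

(a) The set $B=V\setminus W_I$ is closed, contains $P$, and has $\partial B=I$. By the chain rule, the product of the $d_\sigma$ in this class is $\det(M|B)$. By Lemma~\ref{lem:gain}, the weights in the class sum to $T(M)-g_M(B)\le T(M)$.

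(b) Fix a depth and a color. Apply Lemma~\ref{lem:loo} to the sets $V_i\cup\anc(i)$ of the unpinned vertices at that depth, taking $\cJ$ to be those of the opposite color. All sets indexed by $\cJ$ lie in $V\setminus W_I$. Thus an exceptional $i\in I$ is uncovered by $\cJ$. Being uncovered is independent of the color of $i$. So the expected number of exceptional members of $I$ is at most $\sum_i\frac12\Pr[i\text{ is uncovered}]\le2r$.

(c) Consider the $m\le p$ slots $(i,k)$ of class $I$ with $i$ not exceptional and $y_{(i,k)}>0$. They have distinct second entries, and we order them by those entries. Let $\Gamma$ be the covariance under $M$ of their variables $R_\sigma$, given $X_{V\setminus W_I}$.

The ratio $d_\sigma/v_\sigma(M^*)$ is the variance of $R_\sigma$ under the conditioning in \eqref{eq:weights}. That conditioning determines $X_{V\setminus W_I}$ and every earlier $R_{\sigma'}$. The chain rule therefore gives $\sum y_\sigma\le\log\det\Gamma$.

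The diagonal entries of $\Gamma$ are at most $4$, so all its eigenvalues are at most $4p$. This suffices if $m\le r$. Otherwise, $\Gamma$ is dominated by the unconditional covariance of the $R_\sigma$. As in Lemma~\ref{lem:loo}, its $m-r$ smallest eigenvalues sum to at most $m$. Hence
\[
\det\Gamma\le(4p)^r\Big(\frac m{m-r}\Big)^{m-r}\le(4ep)^r.\qedhere
\]
\end{proof}

Now let $M'$ be the covariance of any state extending the input state. Let $M''$ be obtained from $M'$ by adding $Z$, and put $N'=M'-M''$. Then $M'\preceq M$, $M''\preceq M^*$, $0\preceq N'\preceq M'$ and $\rank(N')\le r$. For a slot $\sigma$ of the new state, with $b_\sigma$ attaining $v_\sigma(M')$, define
\[
x'_\sigma=\log\frac{v_\sigma(M')}{v_\sigma(M^*)}\le x_\sigma,\qquad \nu_\sigma=\frac{b_\sigma^TN'b_\sigma}{v_\sigma(M')}.
\]

\begin{lemma}[Local contraction]\label{lem:local}
If $M'_{F_\sigma}\preceq4M^*_{F_\sigma}$, then $x'_\sigma\le x_\sigma/2+92\,\nu_\sigma$.
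\end{lemma}

\begin{proof}
Drop the subscript, and scale so that $v(M^*)=1$. Put $v'=v(M')$. We may assume $v'>1$. Let $a,b,b_0$ be the minimizers for $M^*,M',M$, respectively. Write $u=a-b$ and $\|u\|^2=u^TM'u$.

Optimality of $b$ gives $v'+\|u\|^2=a^TM'a\le4$. Thus $v'\le4$ and $\|u\|^2\le3$. Optimality of $b$ and of $a$ also gives
\begin{align*}
\|b_0-b\|^2&=b_0^TM'b_0-v'\le e^x-1,\\
\|b_0-a\|^2&\le4(b_0-a)^TM^*(b_0-a)=4(b_0^TM^*b_0-1)\le4(e^x-1).
\end{align*}
Consequently $\|u\|^2\le\min\{3,9(e^x-1)\}\le11x$. Next, using $M''\preceq M^*$, $N'\preceq M'$ and Cauchy--Schwarz,
\[
1\ge a^TM''a=v'+\|u\|^2-(b+u)^TN'(b+u)\ge v'-\nu v'-2\sqrt{\nu v'}\,\|u\| .
\]
Therefore $x'\le v'-1\le4\nu+4\sqrt{11\nu x}\le x/2+92\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Size.} Consider move (ii) at a state with covariance $\widehat M$ on the unpinned vertices. It subtracts $\frac12\widehat M^{1/2}zz^T\widehat M^{1/2}$ from $\widehat M$, and so halves its determinant. Evaluating the new costs at the old minimizers shows that $T$ rises by at most $\log2$. It also shows that $\Psi$ falls by at least $\tau/2-h\log2\ge\tau/4$.

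Pinning never increases $\Psi$, by Lemma~\ref{lem:states}(c). Hence the number $n_2$ of moves (ii) is at most $4hT(M)/\tau$. Since $\tau\ge3h$, these moves raise $T$ by at most $T(M)$ in total. By Lemma~\ref{lem:gain}, move (i) lowers $T$ by at least $\tau/h^2$ per pinned vertex. These moves therefore pin at most $2h^2T(M)/\tau$ vertices. Sampling pins at most $12h^2T(M)/\tau$. The size bound follows.

\emph{A good event.} Call a slot \emph{unsettled} if it is not sampled and is uncovered by the sampled sets $F_{\sigma'}$. Every other slot satisfies $M'_{F_\sigma}\preceq4M^*_{F_\sigma}$. An unsettled slot had sampling probability $c_\sigma/\tau$. So by Lemma~\ref{lem:loo}, the unsettled slots have expected total weight at most $2r\tau$, whatever the coloring. Lemma~\ref{lem:weights} and Markov's inequality now show that each of the following fails with probability at most $1/6$:
\begin{itemize}
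\item at most $12hT(M)/\tau$ slots are sampled;
\item the unsettled slots have total weight at most $12r\tau$;
\item at most $24rh$ vertices are exceptional.
\end{itemize}
Assume that all three hold.

\emph{Comparison.} Let $P'$ be the final pinned set. Let $B$ be the union of $P'$ and the closure of the exceptional vertices. Then $|B\setminus P'|\le24rh^2$. Move (i) no longer applies, so $g_{M'}(B)\le24r\tau$.

Let $\mathcal E$ be the set of slots $(i,k)$ with $i\in\partial B$. None of these $i$ is exceptional. Move (ii) no longer applies, and $N'\preceq M'$ has rank at most $r$. So \eqref{eq:Q} gives
\[
\sum_{\sigma\in\mathcal E}\nu_\sigma\le\tr\big(Q(M')N'_{V\setminus P'}\big)\le r\tau .
\]

Apply Lemma~\ref{lem:gain} with this same set $B$ to $M$ and to $M^*$. Since the gains are nonnegative and $M^*|B\preceq M|B$,
\begin{equation}\label{eq:lower}
\frac{T(M)+T(M^*)}2\ge\sum_{\sigma\in\mathcal E}\Big(\log v_\sigma(M^*)+\frac{x_\sigma}2\Big)-\log\det(M|B).
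\end{equation}
The signal in each new measurement had conditional variance one when the measurement was added, and at most one given $X_B$ as well. Hence $\log\det(M'|B)\ge\log\det(M|B)-n_2\log2$. Applying \eqref{eq:decomp} to $M'$ yields
\begin{equation}\label{eq:upper}
T(M')\le24r\tau+\sum_{\sigma\in\mathcal E}\big(\log v_\sigma(M^*)+x'_\sigma\big)-\log\det(M|B)+n_2\log2 .
\end{equation}

For an unsettled slot, $x'_\sigma-x_\sigma/2\le x_\sigma/2\le(c_\sigma+y_\sigma)/2$. For any other slot, Lemma~\ref{lem:local} bounds the same difference by $92\nu_\sigma$. With Lemma~\ref{lem:weights}(c), we obtain
\[
\sum_{\sigma\in\mathcal E}\Big(x'_\sigma-\frac{x_\sigma}2\Big)\le6r\tau+rh\log(4ep)+92r\tau .
\]
Subtracting \eqref{eq:lower} from \eqref{eq:upper} proves \eqref{eq:round}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In round $t$ we have $T(M)/\tau\le r/\theta_t$. Also $\sum_t1/\theta_t\le1220(n+3/\varepsilon)$. By Theorem~\ref{thm:round}, the final size is $O(rh^2(n+1/\varepsilon))$, and the total number of measurements is $O(rh(n+1/\varepsilon))$.

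Fix $Z$ from Lemma~\ref{lem:states}(b), and follow the cost of the current state with $Z$ added. Pinning does not increase this cost. A new measurement does not increase any $v_k$ in \eqref{eq:chordal}. It lowers the log-determinant by at most $\log2$, because its signal has variance at most one given the state and $Z$. Hence, throughout the algorithm,
\[
T(M^*)\le\overline T:=\OPT_r+O\big(rh(n+1/\varepsilon)\big).
\]

With probability at least $1-\delta$, some copy satisfies \eqref{eq:round} in every round, and then so does the selected copy. Let $T_t$ be the cost after round $t$. Since $r\tau\le\theta_tT_{t-1}+3rh$,
\[
T_t-\overline T\le\big(\tfrac12+122\theta_t\big)(T_{t-1}-\overline T)+122\theta_t\overline T+\eta,\qquad \eta=O\big(rh(\log p+1/\varepsilon)\big).
\]
Put $u_t=\max(T_t-\overline T,0)$. By the choice of $\theta_t$,
\[
u_t\le0.6\,u_{t-1}+0.1\,\varepsilon\,(1.5)^{n-t}\,\overline T+\eta .
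\]
We have $0.6^n\OPT_0\le1$ and $0.1\sum_{j\ge0}0.9^j=1$. Therefore $u_n\le1+\varepsilon\overline T+2.5\eta$. Lemma~\ref{lem:states}(a) completes the proof.
\end{proof}

In both lower bounds we use that $K$ can be evaluated to additive accuracy one in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:planar}]
Given an integer matrix $A$ and an integer vector $t$, let $\omega$ be the least number of equations violated in the system $A^Ty=t$, over rational $y$. Arora, Babai, Stern and Sweedyk~\cite{ABSS} prove that approximating $\omega$ within $2^{\log^{1/2-c}n}$, for fixed $c>0$ and input size $n$, is NP-hard under quasi-polynomial reductions. We will approximate $\omega$ within a polylogarithmic factor. The case $\omega=0$ is decided by linear algebra, so assume $\omega\ge1$.

\emph{Sparse instances.} Split each long equation into a chain of equations with at most three unknowns, using fresh unknowns for partial sums. This preserves $\omega$. Next, as in~\cite{PY}, give each occurrence of an unknown its own copy. Impose equalities between the copies along a bounded-degree multigraph in which every set $U$ of at most half the copies has at least $2|U|$ outgoing edges. Resetting all copies to their most common value repairs at least as many equalities as the number of copies changed. So $\omega$ is again preserved. Now every row and column of $A$ has $O(1)$ nonzero entries.

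Regard the columns of $A$ as coordinates, and its rows as constraints $Ax=0$. Say that a set $H$ of coordinates \emph{determines} $t$ if $Ax=0$ and $x_H=0$ imply $t^Tx=0$. By linear duality, $\omega$ is the least size of such a set.

\emph{Planar instances.} Introduce partial sums as new coordinates, so that every constraint involves at most three coordinates. Draw the coordinate--constraint incidence graph in the plane, with polynomially many simple crossings. Regard each edge as a wire that carries copies of its coordinate. Where wires carrying $x_1$ and $x_2$ cross, add coordinates $z,x_1',x_2'$ and the constraints
\[
z=x_1+x_2,\qquad x_1'=z-x_2,\qquad x_2'=z-x_1 .
\]
This standard crossover is planar, with $x_1,x_2,x_1',x_2'$ in cyclic order around $z$.

Let $G$ join coordinates that share a constraint. Replacing a vertex of degree at most three by a clique on its neighbors preserves planarity. So $G$ is planar, and its degree is at most an absolute constant $D$. Extend $t$ by zeros. Every old solution extends uniquely, and each new coordinate is a combination of $O(1)$ old ones. Hence $\omega$ changes by at most a constant factor. We reuse the names $A,t,\omega$, and add isolated coordinates until $p$ is at least the bit length of the nonzero entries.

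\emph{The covariance.} By Cramer's rule, we can compute an integer $\beta=2^{\mathrm{poly}(p)}$ that bounds $\|A\|_2$ and $\|t\|_2$, such that each solvable system
\[
\{(A^Ty)_{V\setminus H}=t_{V\setminus H}\}\qquad\text{or}\qquad\{Ax=0,\ x_H=0,\ t^Tx=1\}
\]
has a solution of norm at most $\beta$. Put $K_0=2p^a+2$ and $\rho=e^{K_0+1}$. Choose an integer $\Lambda>(7p^2\beta^4\rho^2)^2$ of polynomial bit length, and define
\[
C^{-1}=I+\Lambda(\beta^2A^TA+tt^T).
\]

\emph{Claim 1: $\OPT_\omega\le1$.} Pin a set $H$ of size $\omega$ that determines $t$, and let $R=V\setminus H$. Then $t_R=(A^Ty)_R$ with $\|y\|_2\le\beta$, so $(tt^T)_R\preceq\beta^2(A^TA)_R$. The matrix $(I+\Lambda\beta^2A^TA)_R$ lies in $\cS_{G[R]}$. All its eigenvalues relative to $(C^{-1})_R$ equal one, except for at most one in $[1/2,1]$. The cost of this state is at most $\phi(1/2)<1$, and Lemma~\ref{lem:states}(a) applies.

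\emph{Claim 2: if a feasible $(S,L)$ has objective at most $K_0$ and $\rank(L)\le s$, where $1\le s\le p$, then $\omega\le3(D+1)s$.}

Let $\Theta=S-L$. By \eqref{eq:sandwich}, $\rho^{-1}C^{-1}\preceq\Theta\preceq\rho C^{-1}$, and so $\|\Theta\|_2\le3\rho\beta^4\Lambda$. Let $H_0=\{j:S_{jj}>\|\Theta\|_2\}$. On an independent subset of $H_0$, the matrix $S$ is diagonal, and hence $L=S-\Theta$ is positive definite. Such a subset has at most $s$ members. Thus $|H_0|\le(D+1)s$.

Let $\mathcal V=\{x:Ax=0,\ t^Tx=0\}$, and put $f_j(x)=(Sx)_j$ for $j\notin H_0$. For $x\in\mathcal V\cap\ker L$, we have $x^TSx\le\rho\|x\|_2^2$. By Cauchy--Schwarz,
\[
|f_j(x)|\le\sqrt{S_{jj}\,x^TSx}\le\gamma\|x\|_2,\qquad\gamma=\sqrt{3\Lambda}\,\rho\beta^2 .
\]
The orthogonal complement $\mathcal W$ of $\mathcal V\cap\ker L$ in $\mathcal V$ has dimension at most $s$. Among the restrictions of the $f_j$ to $\mathcal W$, choose a basis of their span with maximum volume, indexed by $J$. Then $|J|\le s$, and on $\mathcal W$ we have $f_j=\sum_{i\in J}\alpha_{ji}f_i$ with $|\alpha_{ji}|\le1$. The functional $f_j-\sum_i\alpha_{ji}f_i$ vanishes on $\mathcal W$, so its norm on $\mathcal V$ is at most $(s+1)\gamma$.

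Write $N[j]$ for the closed neighborhood of $j$, which contains the support of $f_j$. Put $H=H_0\cup\bigcup_{i\in J}N[i]$, so that $|H|\le2(D+1)s$. We have shown that
\begin{equation}\label{eq:small}
|f_j(x)|\le(s+1)\gamma\|x\|_2\qquad\text{whenever }x\in\mathcal V\text{ and }x_H=0 .
\end{equation}
Suppose that $\omega>3(D+1)s$. Then neither $H$ nor any $H\cup N[j]$ determines $t$. So there are solutions $x^0$ and $x^j$ of $Ax=0$, $t^Tx=1$, of norm at most $\beta$, which vanish on these sets respectively. Since $f_j(x^j)=0$, applying \eqref{eq:small} to $x^0-x^j$ gives $|f_j(x^0)|\le2\beta(s+1)\gamma$. Therefore
\[
\frac\Lambda\rho\le(x^0)^T\Theta x^0\le(x^0)^TSx^0=\sum_{j\notin H_0}x^0_jf_j(x^0)\le7p^2\beta^4\rho\sqrt\Lambda .
\]
This contradicts the choice of $\Lambda$, and proves Claim 2.

Finally, run the assumed algorithm for $r=1,\dots,p$. Accept $r$ if the output is feasible, has rank at most $r\log^ap$, and has computed objective at most $K_0-1$. By Claim 1, the value $r=\omega$ is accepted. By Claim 2, every accepted $r$ satisfies $\omega\le3(D+1)r\log^ap$. The least accepted value is the required approximation.
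\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sse}]
Fix an integer $q>1/c$. Ghoshal and Lee~\cite[Theorem 1.3]{GL} prove the following under the Small Set Expansion Hypothesis, for each $\mu<2^{-q}$. Given a hypergraph of arity $q$ on $n$ vertices, it is NP-hard to distinguish two cases:
\begin{itemize}
\item some $\mu n$ vertices contain a fraction $\beta=\Theta_q(\mu/\log(1/\mu))$ of the hyperedges;
\item every $\mu n$ vertices contain a fraction $O_q(\mu^q)$ of the hyperedges.
\end{itemize}
Set $r=\mu n$, which we may assume is at least $2q$. Put $\varepsilon=\beta/12$, $s=\lfloor r\varepsilon^{c-1}\rfloor$ and $m=\lceil(n+q)/\varepsilon\rceil$.

Form an integer matrix $A$ with $n$ columns and $m$ rows per hyperedge. The $j$th row for a hyperedge has the entries $1,j,j^2,\dots$ on its vertices and zeros elsewhere. Let $p$ be the number of rows, and let $U=1+qm^{2q}$. Define
\[
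C=AA^T+e^{-\ell}I,
\]
where $e^\ell$ is a power of two and $\ell$ is a sufficiently large polynomial in $p$.

In the first case, let $H$ be the dense set. Let $M$ be $C$ with the contribution of the columns in $H$ removed. Then $C-M$ is psd of rank at most $r$. Moreover, $M\succeq e^{-\ell}I$, and at least $\beta p$ diagonal entries of $M$ equal $e^{-\ell}$. Data processing for the model $\operatorname{diag}(M)+(C-M)$ gives
\[
\OPT_r\le K(M,\operatorname{diag}(M))\le(1-\beta)p(\ell+\log U).
\]
The assumed algorithm therefore returns rank at most $s$ and objective at most $K_0-2$, where $K_0=(1-\beta+2\varepsilon)p\ell$. It remains to show that in the second case no solution has rank at most $s$ and objective at most $K_0$.

Suppose that $(S,L)$ is such a solution. Then $\Sigma=(S-L)^{-1}$ is the diagonal matrix $S^{-1}$ plus a psd matrix of rank at most $s$. Let $J=\{j:1/S_{jj}\le e^{-\varepsilon\ell}\}$, and let $J'$ be its complement. Since $n\le\varepsilon p$,
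\[
K_0\ge\log\det\Sigma_{J'}-\log\det C_{J'}-p\ge(1-\varepsilon)\ell|J'|-n\big(\ell+\log(pU)\big)-p\ge\ell|J'|-3\varepsilon p\ell .
\]
Thus $|J|\ge(\beta-5\varepsilon)p$.

Let $A_J$ consist of the rows in $J$. By \eqref{eq:sandwich}, at most $s$ eigenvalues of $A_JA_J^T$ exceed $(2K_0+2)e^{-\varepsilon\ell}$, a number smaller than $(pU)^{-n}$. This integer matrix has at most $n$ nonzero eigenvalues, each at most $pU$, and their product is at least one. So each of them is at least $(pU)^{-n}$. It follows that $\rank(A_J)\le s$.

A fraction at least $\beta-5\varepsilon-q/m\ge\beta/2$ of the hyperedges have $q$ or more rows in $J$. By the Vandermonde determinant, the coordinate vectors of their vertices lie in the row space of $A_J$. These hyperedges therefore span at most $s$ vertices. Keep a random $r$-subset of those vertices, or all of them if there are fewer. In expectation, the subset contains a fraction at least
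\[
\frac\beta2\Big(\frac r{2s}\Big)^q=\Omega_q\big(\beta^{1+q-qc}\big)
\]
of all hyperedges. Since $qc>1$, this exceeds $O_q(\mu^q)$ for all sufficiently small $\mu$. That contradicts the second case.
\end{proof}

\end{document}
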